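\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Online Omniprediction without an Always-Feasible Action,\\ and the Optimal Rate of Opportunistic Approachability}
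\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A perfectly calibrated forecast lets a downstream agent meet long-term constraints even when no single action is feasible in every round. It suffices that each mixture of the realized outcomes has a feasible response. We determine how fast this guarantee can be delivered online. An efficient forecaster gives every agent in a given collection $\tilde O(T^{3/4})$ cumulative constraint violation, and $\tilde O(T^{3/4})$ regret to the utility that calibration guarantees, whatever the dimension of the outcomes. Our main result is that the exponent $3/4$ is optimal, already for one agent with three constraints. For constraint violation with $A$ actions the optimal rate is $\min\{A^{1/6}T^{2/3},T^{3/4}\}$, up to logarithms and a factor $T^{O(1/\ln A)}$. Consequently Blackwell's $T^{-1/2}$ rate is unattainable for opportunistic approachability and for approachability in unknown games. The known $T^{-1/4}$ rate is the best dimension-free one, and no exponent better than $1/3$ holds in all fixed dimensions. We also find the optimal violation on intersecting subsequences. With $J\ge2$ constraints and many actions it is $T^{J/(J+1)}$. If each subsequence has an always-feasible action, we obtain $\tilde O(\sqrt T)$ swap regret and violation for stateless agents, improving on $\tilde O(T^{2/3})$.
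\end{abstract}

\section{Introduction}\label{sec:intro}

In online learning with long-term constraints, an agent picks an action $a_t\in\cA$ in each round, an adversary picks an outcome $y_t$, and the agent receives a utility $u(a_t,y_t)$ and costs $c_1(a_t,y_t),\dots,c_J(a_t,y_t)$. The agent wants high total utility while keeping each total cost close to nonpositive. In the \emph{omniprediction} version, introduced by \citet{BLR25a}, one forecaster publishes a prediction of $y_t$ for many such agents.

What should the agents be promised? The best fixed action that is feasible on average is out of reach \citep{MTY09}. So \citet{BLR25a}, like most of the literature, compete with actions that are feasible in \emph{every} round, and assume that one exists. This gives $\tilde O(\sqrt T)$ rates. It also removes much of what makes a constraint long-term. One price spike can disqualify an action that is otherwise well within budget. If the only feasible action in summer differs from the only feasible action in winter, the guarantee for the year is empty.

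Calibration promises much more. Suppose that in each round the agent plays the best mixed action among those that would be feasible if the prediction were correct. If the predictions are perfectly calibrated, every constraint then holds in total. This requires only that each point in the convex hull of $y_1,\dots,y_T$ has \emph{some} feasible mixed action, in which case we call the sequence \emph{satisfiable}. Let $\OPT$ be the utility that the agent is sure to collect from any perfectly calibrated forecast.

Without constraints, $\OPT$ is the utility of the best fixed action. A central finding of the work on prediction for downstream agents is that it can be delivered with $O(\sqrt T)$ regret \citep{KLST23,NRRX23}, although calibration itself is impossible at that rate \citep{QV21}. We ask the corresponding question for constrained agents.
\begin{quote}
\emph{How fast can a forecaster deliver the guarantee that calibration gives to an agent with long-term constraints?}
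\end{quote}

For one agent, this is a known problem in Blackwell approachability. Satisfiability is Blackwell's condition for approaching the nonpositive orthant, in the game whose columns are the outcomes that actually occur. A learner who knew that game in advance would have $O(\sqrt T)$ violation \citep{Bla56}. Doing without this knowledge is the subject of \emph{opportunistic approachability} \citep{BMS14} and of \emph{approachability in unknown games} \citep{MPS14}. In cumulative terms, the best general bounds we know of are $T^{3/4}$ and, with a dimension-dependent constant, $T^{2/3}$ \citep{MPS14,MMOSZ26}. These works leave open whether $\sqrt T$ is possible. We show that it is not, and that both exponents are optimal.

\subsection{Our Results in More Detail}

For $J\ge 2$, write
\[
R_J=\min\left\{|\cA|^{\frac1{2J}}\,T^{1-\frac1J},\ T^{\frac J{J+1}}\right\},
\qquad\text{so that}\qquad R_3=\min\left\{|\cA|^{1/6}T^{2/3},\ T^{3/4}\right\}.
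\]
Our upper and lower bounds on violation match up to logarithms and a factor $T^{O(1/\ln|\cA|)}$. This factor is constant when $|\cA|=T^{\Omega(1)}$, and is at most $T^{\varepsilon}$ when $|\cA|$ is a large enough constant.

\paragraph{Making Predictions}
A polynomial-time forecaster gives all agents $\tilde O(T^{3/4})$ violation and $\tilde O(T^{3/4})$ regret to $\OPT$ (Theorem~\ref{thm:upper}). The bounds are logarithmic in the numbers of agents, actions and constraints, and do not depend on the outcome dimension. Agents who only want to meet their constraints can get violation $\tilde O(R_3)$, for any $J$ (Theorem~\ref{thm:few}).

\paragraph{Matching Lower Bounds}
Our main result, Theorem~\ref{thm:lower}, shows that the optimal violation on satisfiable sequences is $R_{\min\{J,3\}}$. With many actions, the exponent is $2/3$ for two constraints and $3/4$ for any larger number. The bound holds even for an algorithm that is told the distribution of each outcome before acting. With a utility, two constraints already force the exponent $3/4$, even if one action is strictly feasible in every round (Corollary~\ref{cor:slater}). Corollary~\ref{cor:approach} gives the consequences for approachability.

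\paragraph{Extension to Subsequences}
If the constraints must hold on each of several intersecting subsequences, the exponent no longer stops at $3/4$. The optimal violation is $R_J$ for each fixed $J$, and $O(J\ln T)$ subsequences suffice for the lower bound (Theorem~\ref{thm:subseq}). This cost disappears under the benchmark of \citet{BLR25a}. There we obtain $\tilde O(\sqrt{|\cA|T})$ swap regret and violation on every subsequence, with agents that keep no state (Theorem~\ref{thm:stateless}).

\paragraph{What Is Not Settled}
We do not find the exact exponent for a small constant number of actions. On satisfiable sequences, our upper bounds for few actions and for subsequences concern violation only, and not regret to $\OPT$.

\subsection{Related Work}

\paragraph{Omniprediction and Prediction for Downstream Regret}
Omniprediction was introduced by \citet{GKRSW22}. Online guarantees for downstream agents were developed by \citet{KLST23}, \citet{NRRX23} and \citet{RS24}, among others. With long-term constraints, \citet{BLR25a} obtain $\tilde O(|\cA|\sqrt T)$ swap regret and violation $|\cA||\cS|$ on a collection $\cS$ of subsequences. \citet{BLR25b} make the dependence on $|\cS|$ logarithmic and the agents stateless. Without a feasibility margin, their regret and violation are $\tilde O(T^{2/3})$. Our forecaster is an instance of defensive forecasting \citep{VTS05}, and it solves its per-round game with a no-regret algorithm, as in \citet{NRRX23}.

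\paragraph{Online Learning with Long-Term Constraints}
Given an always-feasible point, \citet{SV24} obtain $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation for convex problems. \citet{MTY09} assume instead that every mixture of \emph{possible} outcomes has a feasible response, and attain the convex envelope of the constrained optimum. \citet{BS15} do so efficiently. \citet{BLMSX25} compete with the best budget-feasible mixture on each window of length $w$, and prove a tight bound of $\tilde\Theta(T/\sqrt w+\sqrt{wT})$. Their lower bound lets a reward-to-cost ratio follow a random walk, a device that we also use. Their benchmark is larger than $\OPT$ and treats each window separately, so their bound does not apply here. Our difficulty is to keep every mixture of rounds, from all windows, feasible.

\paragraph{Opportunistic Approachability}
\citet{BMS14} introduced the problem, with constrained learning as a main application, and solved it using calibration. \citet{MPS14} obtained average error $O(T^{-1/4})$ in unknown games by fixing a direction for a block of rounds and minimizing regret within the block. \citet{MMOSZ26} give an efficient opportunistic algorithm with rate $T^{-1/4}$, an inefficient one with rate $T^{-1/3}$, and the rate $T^{-1/2}$ when the adversary's action set has dimension at most two. The block method and both upper-bound exponents in Section~\ref{sec:upper} are due to these works. That section adds the common forecaster, the benchmark $\OPT$ and the sharp dependence on $|\cA|$. We know of no earlier lower bound beyond $T^{-1/2}$.

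\section{Model and Preliminaries}\label{sec:model}

Outcomes lie in $\cY=[0,1]^d$. There is a finite set $\cN$ of agents, known to the forecaster, with a finite action set $\cA$. Each agent has a utility $u:\cA\times\cY\to[0,1]$ and constraints $\bc=(c_1,\dots,c_J):\cA\times\cY\to[-1,1]^J$, all affine in $y$. We extend them linearly to mixed actions $\pi\in\Delta\cA$, and write $\Delta_J$ for the probability vectors in $\bR^J$. We assume $T,|\cA|\ge2$. In each round $t\in[T]$:
\begin{enumerate}
\item the adversary chooses a feature $x_t$ and a distribution $Y_t$ on $\cY$;
\item the forecaster sees $x_t$ and draws a prediction $p_t\in\cY$;
\item each agent chooses an action $a_t$;
\item the outcome $y_t\sim Y_t$ is drawn, independently of $p_t$, and revealed.
\end{enumerate}
A subsequence is a set $S\subseteq[T]$ for which membership of $t$ is determined by $(t,x_t)$. The cumulative constraint violation on $S$ is
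\[
\CCV(S)=\max\Big\{0,\ \max_{j\in[J]}\sum_{t\in S}c_j(a_t,y_t)\Big\},
\]
and $\CCV=\CCV([T])$. The notation $\tilde O$ hides logarithms of $T$, $|\cA|$, $J$, $|\cN|$, the number of subsequences and the inverse failure probability.

\begin{remark}
None of our guarantees depends on $d$. Constraints that are not affine can therefore be handled by appending the numbers $(1+c_j(a,y))/2$ to the outcome as extra coordinates.
\end{remark}

Fix an agent and an outcome sequence. Let $Q=\conv\{y_1,\dots,y_T\}$ and
\[
V(y)=\max\{u(\pi,y):\pi\in\Delta\cA,\ \bc(\pi,y)\le0\},
\]
with $V(y)=-\infty$ if no $\pi$ is feasible.

\begin{definition}[Satisfiable Sequence]
The sequence is \emph{satisfiable} for the agent if $V(y)>-\infty$ for every $y\in Q$.
\end{definition}

No weaker assumption on the set of outcomes allows sublinear violation. If $V(\sum_t w_ty_t)=-\infty$ for a distribution $w$, then outcomes drawn independently from $w$ force linear violation on every algorithm.

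\begin{definition}[Calibration Benchmark]
A \emph{calibrated forecast} for the sequence is a finitely supported random pair $(t,p)$ such that $t$ is uniform on $[T]$ and $\E[y_t\mid p]=p$. We define
\[
\OPT=T\cdot\inf\E[V(p)],\qquad \Reg=\OPT-\sum_{t=1}^Tu(a_t,y_t),
\]
where the infimum is over all calibrated forecasts.
\end{definition}

For a set $I$ of rounds, let $\bar y_I$ be the average outcome on $I$, and let $\bar y=\bar y_{[T]}$.

\begin{proposition}\label{prop:opt}
\begin{enumerate}
\item[(a)] If $f\le V$ on $Q$ and $f$ is convex, then $\OPT\ge Tf(\bar y)$.
\item[(b)] If $\bc(\pi,y_t)\le0$ for all $t$, then the sequence is satisfiable and $\OPT\ge\sum_tu(\pi,y_t)$.
\item[(c)] For every partition $I_1,\dots,I_n$ of $[T]$, $\OPT\le\sum_e|I_e|V(\bar y_{I_e})$.
\end{enumerate}
\end{proposition}
\begin{proof}
A calibrated $p$ lies in $Q$ and has mean $\bar y$, so (a) is Jensen's inequality. In (b), $\pi$ is feasible on all of $Q$, so we may take $f=u(\pi,\cdot)$. For (c), predicting $\bar y_{I_e}$ on $I_e$ is calibrated.
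\end{proof}

Thus $\OPT$ is at least the always-feasible benchmark of \citet{BLR25a}, and at least the convex envelopes of \citet{MTY09} and \citet{BMS14}. The gap can be linear. Let buying give utility $1$ at a price $y_t\in[1/2,1]$, let abstaining give nothing, and let the budget be $1/2$ per round. Then $V(y)=1/(2y)$ is convex, so $\OPT=T/(2\bar y)$. If the price is $1$ once and $1/2$ otherwise, then $\OPT\ge T-1$, while always-feasible mixed actions earn at most $T/2$.

We will use satisfiability in its dual form, in which a vector $\lambda\in\Delta_J$ puts a \emph{price} on each constraint.

\begin{lemma}\label{lem:dual}
A sequence is satisfiable if and only if every $\lambda\in\Delta_J$ has a \emph{witness}: a mixed action $\pi_\lambda$ with $\ip{\lambda}{\bc(\pi_\lambda,y_t)}\le0$ for all $t$.
\end{lemma}
\begin{proof}
Two applications of the minimax theorem give
\[
\max_{y\in Q}\min_\pi\max_\lambda\ip\lambda{\bc(\pi,y)}
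=\max_\lambda\max_{y\in Q}\min_\pi\ip\lambda{\bc(\pi,y)}
=\max_\lambda\min_\pi\max_{y\in Q}\ip\lambda{\bc(\pi,y)}.
\]
The two conditions say that the first and the last expression are nonpositive.
\end{proof}

We also use two standard regret bounds. With $N$ experts, $n$ rounds and payoffs in $[-1,1]$, Hedge has regret at most $\sqrt{2n\ln N}$, and $O(\sqrt{n\ln N})$ if $n$ is not known \citep{CL06}. On a convex set of diameter $B$, with gradients of norm at most $G$, online gradient ascent has regret at most $BG\sqrt n$ \citep{Zin03}.

\section{Price-Based Algorithms and Upper Bounds}\label{sec:upper}

\subsection{Algorithm for Making Predictions}

A \emph{bettor} announces before each prediction, based on the history and $x_t$, a function $G_t:\cY\times\cY\to[0,2]$. We require that $G_t(p,y)$ is affine in $y$ and that $G_t(p,p)\le1$ for all $p$. It may be discontinuous in $p$. The bettor's wealth starts at $1$ and is multiplied by $G_t(p_t,y_t)$ in round $t$.

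\begin{lemma}\label{lem:bet}
For any $M$ bettors and $\delta\in(0,1)$ there is a forecaster such that, with probability at least $1-\delta$, every bettor's final wealth is at most $eM/\delta$. It evaluates each function $G_t(p,\cdot)$ at $4dT^2$ points $p$.
\end{lemma}
\begin{proof}
In round $t$, let $G$ be the average of the announced functions, weighted by current wealth. (If all wealth is zero there is nothing left to prove.) Each $G(p,\cdot)$ maps the cube affinely into $[0,2]$, so its gradient has norm at most $2$. Run $n=4dT^2$ steps of online gradient ascent on $\cY$, using $G(p^l,\cdot)$ as the payoff function at the $l$-th iterate $p^l$. For every $y\in\cY$,
\[
\frac1n\sum_{l=1}^nG(p^l,y)\le\frac1n\sum_{l=1}^nG(p^l,p^l)+2\sqrt{d/n}\le1+\frac1T.
\]
Draw $p_t$ uniformly from $p^1,\dots,p^n$. Since $y_t$ is independent of this draw, the expected total wealth grows by a factor of at most $1+1/T$ per round. It is at most $eM$ at the end, and Markov's inequality finishes the proof.
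\end{proof}

The next lemma lets the forecaster run a learning algorithm on an agent's behalf, while the agent only best responds.

\begin{lemma}\label{lem:track}
Suppose that for each agent the history and $x_t$ determine a loss $\ell_t:\cA\times\cY\to[-1,1]$, affine in $y$, and a \emph{reference action} $\pi_t\in\Delta\cA$. Suppose the agent plays $a_t\in\argmin_a\ell_t(a,p_t)$, breaking ties in a fixed way. Then there is a forecaster such that, with probability at least $1-\delta$, every agent has
\[
\sum_{t=1}^T\big(\ell_t(a_t,y_t)-\ell_t(\pi_t,y_t)\big)\le 4\sqrt{T\iota},\qquad\text{where }\iota=\ln(e|\cN|/\delta).
\]
\end{lemma}
\begin{proof}
Let $\eta=\sqrt{\iota/T}$. The claim is trivial unless $\eta\le1/2$. Let $a(p)$ be the agent's response to $p$, and let $F_t(p,y)=(\ell_t(a(p),y)-\ell_t(\pi_t,y))/2$. Then $|F_t|\le1$ and $F_t(p,p)\le0$, so $G_t=1+\eta F_t$ defines a bettor. Apply Lemma~\ref{lem:bet} with one bettor per agent. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum_tF_t(p_t,y_t)\le\iota/\eta+\eta T=2\sqrt{T\iota}$.
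\end{proof}

\subsection{Regret and Constraint Violation Bounds}

Each agent keeps a price for utility and a price for each constraint, and changes them only between blocks.

\begin{algorithm}[H]
\KwIn{A block length $m$}
Split $[T]$ into $n=\lceil T/m\rceil$ intervals $I_1,\dots,I_n$ of length at most $m$\;
Start Hedge on the experts $\{0,1,\dots,J\}$\;
\For{$e=1$ \KwTo $n$}{
Let $\lambda^e$ be Hedge's distribution, and set $\ell^e(a,y)=-\lambda^e_0u(a,y)+\sum_{j=1}^J\lambda^e_jc_j(a,y)$\;
In each round $t\in I_e$, play $a_t\in\argmin_a\ell^e(a,p_t)$\;
Set $Z^e_0=|I_e|\max\{0,V(\bar y_{I_e})\}-\sum_{t\in I_e}u(a_t,y_t)$ and $Z^e_j=\sum_{t\in I_e}c_j(a_t,y_t)$ for $j\in[J]$\;
Give Hedge the payoff vector $Z^e/m$\;
}
\caption{Best Response at Block Prices}\label{alg:price}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let every agent run Algorithm~\ref{alg:price} with $m=\lceil\sqrt T\rceil$. There is a polynomial-time forecaster such that, with probability at least $1-\delta$, every agent for whom the sequence is satisfiable has
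\[
\max\{\Reg,\CCV\}\le O\left(T^{3/4}\sqrt{\ln(|\cA|J)}+\sqrt{T\ln(e|\cN|/\delta)}\right).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:track}. The reference actions come from a copy of Hedge on $\cA$, run on the losses $\ell^e(\cdot,y_t)$ and restarted in each block. Let $\pi^e$ attain $V(\bar y_{I_e})$. It is feasible for $\bar y_{I_e}$, so $\sum_{t\in I_e}\ell^e(\pi^e,y_t)\le-\lambda_0^e|I_e|V(\bar y_{I_e})$. Hence
\[
\sum_e\ip{\lambda^e}{Z^e}\le\sum_e\sum_{t\in I_e}\big(\ell^e(a_t,y_t)-\ell^e(\pi^e,y_t)\big)\le4\sqrt{T\iota}+n\sqrt{2m\ln|\cA|}.
\]
The agent's own copy of Hedge gives $\sum_eZ^e_j\le\sum_e\ip{\lambda^e}{Z^e}+m\sqrt{2n\ln(J+1)}$ for each $j$. For $j\ge1$ this bounds $\CCV$. For $j=0$ it bounds $\Reg$, by Proposition~\ref{prop:opt}(c).
\end{proof}

With few actions we can replace the forecaster's copy of Hedge by a cutting-plane method, because a witness is good in every single round. The following lemma is proved in Appendix~\ref{app:cut}.

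\begin{lemma}\label{lem:cut}
There is an online algorithm choosing $\pi_t\in\Delta\cA$ with the following property. On any sequence of at most $T$ loss vectors $\ell_t\in[-1,1]^{\cA}$, if some $\pi^*\in\Delta\cA$ has $\ip{\pi^*}{\ell_t}\le0$ for all $t$, then $\sum_t\ip{\pi_t}{\ell_t}\le4\sqrt{|\cA|}\ln(|\cA|T)$.
\end{lemma}

\begin{theorem}\label{thm:few}
For any $J\ge2$, there are agent rules and a forecaster such that, with probability at least $1-\delta$, every agent for whom the sequence is satisfiable has $\CCV\le\tilde O(R_3)$.
\end{theorem}
\begin{proof}
If $|\cA|\ge\sqrt T$, use Theorem~\ref{thm:upper}. Otherwise run Algorithm~\ref{alg:price} without expert $0$ and with $m=\lceil(|\cA|T)^{1/3}\rceil$. Take the reference actions from Lemma~\ref{lem:cut}, restarted in each block. Its hypothesis holds by Lemma~\ref{lem:dual}. As in the previous proof,
\[
\CCV\le4\sqrt{T\iota}+4n\sqrt{|\cA|}\ln(|\cA|T)+m\sqrt{2n\ln J}=\tilde O\big(|\cA|^{1/6}T^{2/3}\big).\qedhere
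\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now consider a single agent whose outcome is its own cost table: $\cY=[0,1]^{\cA\times[J]}$ and $c_j(a,y)=2y_{a,j}-1$. An \emph{algorithm} is any randomized online rule for choosing pure or mixed actions. This includes every combination of a forecaster and an agent rule.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $J\ge2$, $|\cA|\ge384$ and $T\ge2$. There is a distribution over satisfiable sequences on which every algorithm has
\[
\E[\CCV]\ \ge\ c\,\frac{T^{-C/\ln|\cA|}}{\sqrt{\ln T}}\;R_{\min\{J,3\}}.
\]
In particular, if $J\ge3$ and $|\cA|\ge\sqrt T$, then $\E[\CCV]=\Omega(T^{3/4}/\sqrt{\ln T})$.
\end{theorem}

The adversary runs a market. In each round it posts a price vector, and the agent may trade one kind of cost for another at those prices. The agent also pays a small fee, whose expectation no action can change. The posted price is a martingale, so trading cannot recover the fees on average.

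To make the sequence satisfiable, we need a witness for every fixed price $\lambda$. When the posted price differs from $\lambda$, the witness trades in the favorable direction, and its profit at price $\lambda$ covers the fee. When the posted price is close to $\lambda$, the witness avoids the fee by knowing some hidden signs. A mixed action can store only a limited number of signs, so the martingale must keep moving to new prices. A random walk in a grid of side $s$ sees about $s$ sites in one dimension and nearly $s^2$ sites in two. More dimensions do not help, since the walk leaves the grid after about $s^2$ steps. This is why the exponent stops growing at three constraints.

\subsection{Comparing Numbers with Few Actions}

A witness must tell whether the posted price is above or below its own. One action per threshold would do this, but we want the number of actions to be independent of $T$. The next lemma performs the comparison in a fixed dimension, with a margin that is an arbitrarily small inverse power of the range.

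\begin{lemma}\label{lem:compare}
Let $b\ge2$ and $r\ge1$ be integers. There are vectors $\alpha(w),\beta(v)\in\bR^{b+2}$, for $v,w\in\{0,\dots,b^r-1\}$, with $\|\alpha(w)\|_1\le1$ and $\|\beta(v)\|_\infty\le1$, such that $K(v,w)=\ip{\alpha(w)}{\beta(v)}$ satisfies
\[
K(v,v)=0\qquad\text{and}\qquad\sgn(v-w)\,K(v,w)\ge100^{-r}\quad\text{for }v\ne w.
\]
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_r$ and $w_1,\dots,w_r$ be the digits in base $b$, most significant first. With $\sgn(0)=0$, put
\[
P(v)=\sum_{l>l'}10^{-l-l'}\sgn(v_l-v_{l'}),\qquad P'(w)=\sum_{l<l'}10^{-l-l'}\sgn(w_l-w_{l'}),
\]
\[
E(v,w)=\sum_{l,l'}10^{-l-l'}\sgn(v_l-w_{l'})-P(v)-P'(w).
\]
Group the terms by the pair $(l,l')$. If $v$ and $w$ agree in digit $\min\{l,l'\}$, the pair contributes zero. So $E(v,v)=0$. If $v\ne w$, let $l_0$ be the first digit in which they differ. The pair $(l_0,l_0)$ contributes $100^{-l_0}\sgn(v-w)$. The other contributing pairs have $l,l'\ge l_0$, and their total absolute value is at most $2\cdot100^{-l_0}((10/9)^2-1)<100^{-l_0}/2$. Hence $\sgn(v-w)E(v,w)\ge100^{-r}/2$.

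Finally $2E(v,w)=\ip{\alpha(w)}{\beta(v)}$, where
\begin{align*}
\alpha(w)&=\Big(\big(2\textstyle\sum_{l}10^{-l}\1[w_l=i]\big)_{i=0}^{b-1},\ \ 1/3,\ \ -2P'(w)\Big),\\
\beta(v)&=\Big(\big(\textstyle\sum_l10^{-l}\sgn(v_l-i)\big)_{i=0}^{b-1},\ \ -6P(v),\ \ 1\Big).
\end{align*}
The norm bounds follow from $\sum_l10^{-l}\le1/9$ and $|P|,|P'|\le1/81$.
\end{proof}

\subsection{The Hard Sequence}\label{sec:hard}

We give the construction for any $J\ge2$ and $|\cA|\ge128J$, since we reuse it in Section~\ref{sec:subseq}. Constants in this subsection may depend on $J$.

\paragraph{Parameters}
Let $k=J-1$. Let $D$ be the largest power of two that is at most $\min\{|\cA|/4,\,T^{2/(J+1)}\}$. For a large constant $C_0$, set
\[
s=\left\lceil\Big(\frac{C_0T\ln T}{\sqrt D}\Big)^{1/J}\right\rceil,\qquad
b=\Big\lfloor\sqrt{|\cA|/(8J)}\Big\rfloor-2,\qquad r=\lceil\log_b(2s+1)\rceil,
\]
\[
\gamma=100^{-r},\qquad g=\frac{\gamma}{4J^2s},\qquad\rho=\frac{g\sqrt D}{J+g\sqrt D}.
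\]
Then $b\ge2$. Also $D^{J/2}\le T/\sqrt D$, so $\sqrt D\le s$ and $g\sqrt D\le1$. We take $\alpha,\beta,K$ from Lemma~\ref{lem:compare}, with indices shifted to $\{-s,\dots,s\}$. We let $H_1,\dots,H_D\in\{\pm1\}^D$ be the rows of a Hadamard matrix, which are pairwise orthogonal.

\paragraph{Sites and Prices}
A \emph{site} is a point $v\in\{-s,\dots,s\}^k$. Its price vector $\lambda(v)\in\Delta_J$ is given by
\[
\lambda_j(v)=\frac1J+\frac{v_j}{2J^2s}\quad(j\le k),\qquad\lambda_J(v)=1-\sum_{j\le k}\lambda_j(v).
\]
For every site $v$ we draw independent uniform signs $\sigma_{v,1},\dots,\sigma_{v,D}$.

\paragraph{Actions}
Consider vectors $\xi=(\xi^1,\dots,\xi^k,\zeta^1,\dots,\zeta^k,q)$ with $\xi^j\in\bR^{b+2}$, $\zeta^j\in\bR^{(b+2)^2}$ and $q\in\bR^D$. The pure actions are the signed coordinate vectors, multiplied by $2J$. There are at most $\frac52k(b+2)^2+2D<|\cA|-1$ of them, and we fill the rest of $\cA$ with copies. All costs will be affine in $\xi$, so mixed actions correspond to the vectors with $\|\xi\|_1\le2J$. At site $v$, define the \emph{trades} $\tau_j$ and the \emph{mismatch} $h$ by
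\[
\tau_j(\xi)=\ip{\xi^j}{\beta(v_j)},\qquad h(\xi)=\sum_{j\le k}\ip{\zeta^j}{\beta(v_j)\otimes\beta(v_j)}.
\]

\paragraph{Rounds}
The adversary is given a list of \emph{distinct} sites and works through it in order. Each round is independently a \emph{test} with probability $\rho$, and is \emph{quiet} otherwise. The adversary moves to the next site after $D$ tests. At site $v$, the \emph{fee} is
\[
f(\xi)=\begin{cases}
\dfrac gJ\,h(\xi)&\text{in a quiet round},\\[2ex]
\dfrac{\gamma^2}2\Big(\dfrac1{\sqrt D}-\sigma_{v,i}\ip{H_i}q\Big)-\dfrac{h(\xi)}{\sqrt D}&\text{in the $i$-th test at this site}.
\end{cases}
\]
The cost for constraint $l\in[J]$ is
\[
c_l(\xi)=\frac1{3J}\Big(f(\xi)+\sum_{j\le k}\big(\1[l=j]-\lambda_j(v)\big)\tau_j(\xi)\Big).
\]
A pure action has one nonzero coordinate, so its costs are at most $(2J+1/2)/(3J)\le1$ in absolute value. We call these rounds \emph{active}. If the list runs out before round $T$, the remaining rounds have zero cost. For every $\lambda\in\Delta_J$, an active round satisfies
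\begin{equation}\label{eq:price}
3J\ip\lambda{\bc(\xi)}=f(\xi)+\sum_{j\le k}\big(\lambda_j-\lambda_j(v)\big)\tau_j(\xi).
\end{equation}

The next two lemmas show that every price has a witness, and that an online algorithm still pays the fee.

\begin{lemma}\label{lem:sat}
Every sequence produced in this way is satisfiable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual} it suffices to give a witness for each $\lambda\in\Delta_J$. Write $\lambda_j=1/J+z_j/(2J^2s)$ for $j\le k$, with $z_j\in\bR$. Let $w_j$ be an element of $\{-s,\dots,s\}$ nearest to $z_j$. Define $\xi$ by
\[
\xi^j=\alpha(w_j),\qquad\zeta^j=\alpha(w_j)\otimes\alpha(w_j),\qquad q=D^{-3/2}\sum_{i=1}^D\sigma_{w,i}H_i.
\]
Orthogonality gives $\|q\|_1\le\sqrt D\|q\|_2=1$ and $\ip{H_i}q=\sigma_{w,i}/\sqrt D$. So $\|\xi\|_1\le2k+1\le2J$, and $\xi$ is a mixed action. At site $v$ we have $\tau_j(\xi)=K(v_j,w_j)$ and $h(\xi)=\sum_jK(v_j,w_j)^2$.

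If $v=w$, then $h$ and all $\tau_j$ vanish, and the fee is zero in both kinds of round. So \eqref{eq:price} is zero.

Suppose $v\ne w$. If $v_j>w_j$, then $z_j\le v_j-1/2$ and $\tau_j\ge\gamma$. If $v_j<w_j$, then $z_j\ge v_j+1/2$ and $\tau_j\le-\gamma$. If $v_j=w_j$, then $\tau_j=0$. Therefore
\[
\sum_{j\le k}\big(\lambda_j-\lambda_j(v)\big)\tau_j=\frac1{2J^2s}\sum_{j\le k}(z_j-v_j)\tau_j\le-g.
\]
Moreover $\gamma^2\le h\le k$. The fee is thus at most $g$ in a quiet round, and at most $(\gamma^2-h)/\sqrt D\le0$ in a test. In both cases \eqref{eq:price} is nonpositive.
\end{proof}

Let $v(t)$ be the site of an active round $t$, and let $\bc_t$ be the cost vector that the algorithm incurs in round $t$.

\begin{lemma}\label{lem:fee}
Suppose the list is independent of the signs and the round types, and that with probability at least $1/2$ it has at least $4T/(s\sqrt D)$ sites. Then every algorithm has
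\[
\E\sum_{t\text{ active}}\ip{\lambda(v(t))}{\bc_t}\ \ge\ c\,\frac{T^{-C/\ln|\cA|}}{\sqrt{\ln T}}\;R_J,
\]
where $c,C>0$ depend only on $J$ and $C_0$. This holds even if the algorithm is shown $v(t)$ before it acts.
\end{lemma}
\begin{proof}
Condition on the list, the earlier rounds and the action $\xi$ in an active round. The type of the round is still undetermined. So is the next sign $\sigma_{v,i}$, because no site is repeated. At $\lambda=\lambda(v)$ the trades in \eqref{eq:price} vanish. We chose $\rho$ so that $(1-\rho)g/J=\rho/\sqrt D$, so the terms in $h$ cancel in expectation. The expected fee is therefore
\[
\frac{\rho\gamma^2}{2\sqrt D}=\frac{\gamma^2g}{2(J+g\sqrt D)}\ge\frac{\gamma^3}{16J^3s},
\]
whatever $\xi$ is.

Draw the types of all $T$ rounds in advance. The expected number of tests is $\rho T\le T\sqrt D/s$. By Markov's inequality, with probability at least $3/4$ there are fewer than $4T\sqrt D/s$ tests. A list of the stated length is then not used up. So all $T$ rounds are active with probability at least $1/4$, and the expectation in the lemma is $\Omega(\gamma^3T/s)$.

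It remains to substitute the parameters. We have $T/s=\Omega\big(T^{1-1/J}D^{1/(2J)}/(\ln T)^{1/J}\big)=\Omega(R_J/\sqrt{\ln T})$. Also $\gamma\ge\frac1{100}(2s+1)^{-\ln100/\ln b}$, where $s=O(T)$ and $\ln b=\Omega(\ln|\cA|)$. Hence $\gamma^3=\Omega(T^{-C/\ln|\cA|})$.
\end{proof}

We can now prove the main theorem, by letting a random walk write the list.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $J\in\{2,3\}$, since further constraints can be given zero cost. Let $n=\lfloor s^2/8\rfloor$. Let $X_0=0,X_1,\dots,X_n$ be a walk in $\mathbb Z^k$ whose coordinates take independent uniform $\pm1$ steps, frozen once any coordinate reaches $\pm s$. It is a martingale. The list consists of the sites that it visits, in order of first visit.

We first show that the list is long. By Kolmogorov's inequality, the walk freezes with probability at most $kn/s^2\le1/4$. The unfrozen walk is back at its start after $l$ steps with probability at most $(l+1)^{-k/2}$. So its expected number of ordered pairs $(i,i')$ with $X_i=X_{i'}$ is at most $(n+1)\Gamma$, where $\Gamma=2\sum_{l=1}^{n+1}l^{-k/2}$. With probability at least $3/4$ there are at most $4(n+1)\Gamma$ such pairs. By Cauchy--Schwarz, the walk then visits at least $(n+1)/(4\Gamma)$ distinct sites. We have $\Gamma=O(s)$ for $k=1$ and $\Gamma=O(\ln(2s))$ for $k=2$. So with probability at least $1/2$, the list has $\Omega(s^k/\ln(2s))$ sites. Since $s^{k+1}\sqrt D\ge C_0T\ln T$ and $\ln(2s)=O(\ln T+\ln C_0)$, this is at least $4T/(s\sqrt D)$ once $C_0$ is a large enough absolute constant. Thus Lemma~\ref{lem:fee} applies.

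Next we replace the changing prices by the final one. Condition on the round types, the signs and the algorithm's random bits, all of which are independent of the walk. The types determine which entry of the list round $t$ calls for. Let $\nu_t$ be the step at which the walk adds that entry, with $\nu_t=n$ if it never does. This is a bounded stopping time, and $\bc_t$ is a function of $X_0,\dots,X_{\nu_t}$. Since $\lambda(\cdot)$ is affine, optional stopping gives $\E\ip{\lambda(X_n)}{\bc_t}=\E\ip{\lambda(X_{\nu_t})}{\bc_t}$. In active rounds $X_{\nu_t}=v(t)$, and in other rounds $\bc_t=0$. As $\lambda(X_n)$ is a probability vector,
\[
\E[\CCV]\ \ge\ \E\Big\langle\lambda(X_n),\sum_{t=1}^T\bc_t\Big\rangle\ =\ \E\sum_{t\text{ active}}\ip{\lambda(v(t))}{\bc_t}.
\]
Lemma~\ref{lem:fee} completes the proof.
\end{proof}

\begin{remark}
The current site and the number of tests so far determine the distribution $Y_t$ from which the adversary draws the next outcome. The proof allows the algorithm to see both. So the bound also holds for a forecaster that is told $Y_t$.
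\end{remark}

\subsection{Consequences for Regret and for Approachability}

Theorem~\ref{thm:upper} remains tight under Slater's condition.

\begin{corollary}\label{cor:slater}
Let $|\cA|\ge\max\{384,\sqrt T\}$. There is an agent with two constraints and a distribution over sequences such that one known action has both costs equal to $-1/10$ in every round, and every algorithm has $\E\max\{\Reg,\CCV\}=\Omega(T^{3/4}/\sqrt{\ln T})$.
\end{corollary}
\begin{proof}
Take the construction for $J=3$, and replace one of the copied actions by an action with cost vector $(1,-\frac1{10},-\frac1{10})$ in every round. Every site has $\lambda_1(v)\ge5/18$, so the priced cost of this action exceeds $1/6$. That is more than the expected priced cost of any other action. Hence the proof of Theorem~\ref{thm:lower} still gives its bound for $\E\max_{j\le3}\sum_tc_j(a_t,y_t)$. Now let $u=(1-c_1)/2$, and keep $c_2,c_3$ as the constraints. By Lemma~\ref{lem:sat}, $V\ge1/2$ on $Q$. So $\OPT\ge T/2$ and $\Reg\ge\frac12\sum_tc_1(a_t,y_t)$.
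\end{proof}

An instance of opportunistic approachability \citep{BMS14,MMOSZ26} consists of compact convex sets $\mathcal P$ and $\mathcal L$, a bi-affine vector payoff $F$ on $\mathcal P\times\mathcal L$, and a response function $\pi^*:\mathcal L\to\mathcal P$. The learner knows all of these. It plays $\pi_t\in\mathcal P$ and then sees $y_t\in\mathcal L$. With $Q=\conv\{y_1,\dots,y_T\}$, its \emph{error} is the Euclidean distance from $\frac1T\sum_tF(\pi_t,y_t)$ to the target $\conv\{F(\pi^*(y),y):y\in Q\}$.

\begin{corollary}\label{cor:approach}
Let $\varepsilon>0$. With payoffs in $[-1,1]^3$, an oblivious adversary can force expected error
\begin{enumerate}
\item[(a)] $\Omega(T^{-1/3-\varepsilon})$, in one finite-dimensional instance that depends only on $\varepsilon$;
\item[(b)] $\Omega(T^{-1/4}/\sqrt{\ln T})$, where $\mathcal P$ is a simplex and $\mathcal L$ is a cube, both of dimension $O(\sqrt T)$;
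\item[(c)] $\Omega(T^{-1/4-\varepsilon})$, where $\mathcal P$ and $\mathcal L$ are Euclidean unit balls of dimension $O(\sqrt T)$.
\end{enumerate}
The constants in (a) and (c) depend on $\varepsilon$.
\end{corollary}
\begin{proof}
Let $\mathcal P=\Delta\cA$, $\mathcal L=\cY$ and $F=\bc$ with $J=3$. Let $\pi^*(y)$ minimize $\max_jc_j(\pi,y)$. On a satisfiable sequence the target lies in the nonpositive orthant, so the error is at least $\CCV/T$. Theorem~\ref{thm:lower} gives (a) when $|\cA|$ is a large constant, and (b) when $|\cA|=\max\{384,\lceil\sqrt T\rceil\}$.

For (c), let $b$ be a large constant and $D=\lfloor\sqrt T\rfloor$. Replace $H_i$ by the $i$-th coordinate vector, and let $\xi$ range over the Euclidean ball of radius $6$. In Lemma~\ref{lem:sat}, use $q=(\sigma_{w,i}/\sqrt D)_{i\le D}$. Then $\ip{H_i}q=\sigma_{w,i}/\sqrt D$ as before, and $\|\xi\|_2\le5$. The proofs use only that the action set is compact and convex and contains the witnesses. They therefore give violation $\Omega(\gamma^3T/s)$, which is $\Omega(T^{3/4-\varepsilon})$ for large $b$. The coefficient matrix of each affine map $\xi\mapsto\bc(\xi)$ has Frobenius norm $O(b)$. Take this matrix as the outcome, and rescale by constants.
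\end{proof}

In these instances the nonpositive orthant is approachable in the finite game with columns $y_1,\dots,y_T$, and the proof bounds the distance to that orthant. So the same bounds hold for approaching a known target in an unknown game, the setting of \citet{MPS14}.

\section{Simultaneous Guarantees for Multiple Subsequences}\label{sec:subseq}

Let $\cS$ be a finite collection of subsequences. In the proof of Theorem~\ref{thm:lower}, the posted price had to be a martingale so that one fixed combination of the constraints would collect the fees. With subsequences, a fixed combination of the pairs $(S,j)$ can induce a different price in each round. The adversary may then visit every site.

\begin{theorem}\label{thm:subseq}
Fix $J\ge2$. Constants below may depend on $J$.
\begin{enumerate}
\item[(a)] There are agent rules and a forecaster such that, with probability at least $1-\delta$, every agent for whom the sequence is satisfiable has $\CCV(S)\le\tilde O(R_J)$ for all $S\in\cS$.
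\item[(b)] If $|\cA|\ge128J$, there is a collection of $O(J\ln T)$ subsequences and a distribution over satisfiable sequences on which every algorithm has $\E\max_{S\in\cS}\CCV(S)\ge cT^{-C/\ln|\cA|}R_J/\sqrt{\ln T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume $[T]\in\cS$. The agent runs Hedge on the pairs $(S,j)$, with payoffs $\1[t\in S]c_j(a_t,y_t)$. Let $w_t$ be its distribution, and write $\sum_{S\ni t}w_t(S,j)=m_t\lambda_{t,j}$ with $m_t\in(0,1]$ and $\lambda_t\in\Delta_J$. The agent rounds $\lambda_t$ to the nearest point $\hat\lambda_t$ of an $\varepsilon$-net of $\Delta_J$ in the $\ell_1$ norm, of size $n=O(\varepsilon^{-(J-1)})$. It best responds with the loss $\ell_t(a,y)=m_t\ip{\hat\lambda_t}{\bc(a,y)}$.

The forecaster applies Lemma~\ref{lem:track}, with a separate learner supplying the reference actions for each net point. By Lemma~\ref{lem:dual}, each learner faces losses on which some mixed action is always nonpositive. The reference actions then have total loss $\tilde O(n\sqrt{|\cA|})$ if the learners are those of Lemma~\ref{lem:cut}. They have total loss $O(\sqrt{nT\ln|\cA|})$ if the learners are copies of Hedge. Hence, for every $S$,
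\[
\CCV(S)\le\sqrt{2T\ln(J|\cS|)}+\varepsilon T+4\sqrt{T\iota}+\tilde O\Big(\min\big\{n\sqrt{|\cA|},\sqrt{nT}\big\}\Big).
\]
Taking $\varepsilon=R_J/T$ gives the claim, since $R_J\ge\sqrt T$.

(b) Use the construction of Section~\ref{sec:hard} with a list of all $(2s+1)^k$ sites. This is at least $4T/(s\sqrt D)$, so Lemma~\ref{lem:fee} applies. Let the feature be the current site. Let $\cS$ contain $[T]$ and, for each $j\le k$, each sign and each binary digit, the set of rounds in which that digit of $s\pm v_j$ is $1$. We have
\[
\lambda_j(v)=\Big(\frac1J-\frac1{2J^2}\Big)+\frac{s+v_j}{2J^2s}\quad(j\le k),\qquad
\lambda_J(v)=\Big(\frac1J-\frac k{2J^2}\Big)+\sum_{j\le k}\frac{s-v_j}{2J^2s}.
\]
Expand each $s\pm v_j\in\{0,\dots,2s\}$ in binary. This writes $\sum_{t\text{ active}}\ip{\lambda(v(t))}{\bc_t}$ as a nonnegative combination of the sums $\sum_{t\in S}c_j(a_t,y_t)$. The total weight is at most $1+2k\cdot4s/(2J^2s)\le2$. So this quantity is at most $2\max_S\CCV(S)$, and Lemma~\ref{lem:fee} gives the bound.
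\end{proof}

Part (a) with $\cS=\{[T]\}$ is also the upper bound that matches Theorem~\ref{thm:lower} for $J=2$.

We close by returning to the benchmark of \citet{BLR25a}, for which subsequences cost only a logarithm. Let $\cA^\bc_S=\{a:\bc(a,y_t)\le0\text{ for all }t\in S\}$, and define
\[
\Reg_{\mathrm{swap}}(S)=\max_{\phi:\cA\to\cA_S^\bc}\sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big).
\]
Call an action $a$ \emph{admissible} at a prediction $p$ if $c_j(a,p)\le\eta$ for all $j$, where $\eta$ is a tolerance. Each agent plays an admissible action $a(p)$ with the highest predicted utility, or a fixed default if there is none. This is the stateless rule of \citet{BLR25b}, with a tolerance.

\begin{theorem}\label{thm:stateless}
Let $M=|\cN||\cS|(|\cA|^2+|\cA|+J)$, $\kappa=\ln(eM/\delta)$ and $\eta=\sqrt{|\cA|\kappa/T}$. There is a polynomial-time forecaster such that, with probability at least $1-\delta$, for every agent and every $S\in\cS$ with $\cA_S^\bc\ne\emptyset$,
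\[
\max\{\Reg_{\mathrm{swap}}(S),\CCV(S)\}\le8\sqrt{|\cA|T\kappa}.
\]
\end{theorem}
\begin{proof}
The claim is trivial unless $\eta\le1/2$. For each agent and each $S$ we use three kinds of bettor. Each sets $G_t(p,y)=1$ unless $t\in S$ and the stated condition holds.
\begin{enumerate}
\item For each pair $(a,a')$: if $a(p)=a$ and $a'$ is admissible, $G_t=1+\eta\,(u(a',y)-u(a,y))$.
\item For each $j$: if some action is admissible, $G_t=1+\eta\,(c_j(a(p),y)-\eta)/2$.
\item For each $a'$: if $a'$ is not admissible, $G_t=1+(c_j(a',p)-c_j(a',y))/2$, where $j$ is the first index with $c_j(a',p)>\eta$.
\end{enumerate}
All of them take values in $[0,2]$ and satisfy $G_t(p,p)\le1$. By Lemma~\ref{lem:bet}, we may assume that every final wealth is at most $e^\kappa$.

Let $a'\in\cA_S^\bc$. Whenever $a'$ is inadmissible in a round of $S$, the third bettor's wealth grows by a factor of at least $1+\eta/2\ge e^{\eta/3}$. So there are at most $3\kappa/\eta$ such rounds.

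Fix $\phi:\cA\to\cA_S^\bc$, and let $T_a$ be the number of rounds of $S$ with $a_t=a$. By $\ln(1+x)\ge x-x^2$, the bettor for $(a,\phi(a))$ shows that the regret on those of these rounds in which $\phi(a)$ is admissible is at most $\kappa/\eta+\eta T_a$. There are at most $3|\cA|\kappa/\eta$ rounds of $S$ in which $\phi(a_t)$ is inadmissible. So $\Reg_{\mathrm{swap}}(S)\le4|\cA|\kappa/\eta+\eta T$.

In the same way, the second bettor bounds the $j$-th cost on rounds with an admissible action by $\eta T+2(\kappa/\eta+\eta T)$. At most $3\kappa/\eta$ rounds of $S$ have no admissible action. So $\CCV(S)\le5\kappa/\eta+3\eta T$. Substituting $\eta$ finishes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

The algorithm is the classical center-of-gravity method, with an entropic weight that makes large losses remove more mass. We use three standard facts.
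\begin{enumerate}
\item[(i)] Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see \citealp{LV07}).
\item[(ii)] If a real random variable $X$ has a log-concave density, then $\Pr[X\le\E X]\le1-1/e$ (Gr\"unbaum's inequality for log-concave densities; see \citealp{LV07}).
\item[(iii)] If the density of $X$ is $e^{-Ax^2/2}$ times a log-concave function, then $\Pr[X\le\E X-\theta]\le e^{-A\theta^2/2}$ for all $\theta\ge0$ \citep{Led01}.
\end{enumerate}

Let $A=|\cA|$ and $\omega(\pi)=\ln A+\sum_a\pi_a\ln\pi_a\in[0,\ln A]$. Let $\mu$ be the probability measure on $\Delta\cA$ with density proportional to $e^{-A\omega}$. Let
\[
W_t=\{\pi\in\Delta\cA:\ip\pi{\ell_{t'}}\le1/T\text{ for all }t'<t\}.
\]
The algorithm plays the mean $\pi_t$ of $\mu$ conditioned on $W_t$. Every $W_t$ contains $(1-1/T)\pi^*+(1/T)\Delta\cA$, so
\begin{equation}\label{eq:mass}
\mu(W_t)\ge T^{-A}e^{-A\ln A}=(AT)^{-A}.
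\end{equation}

Consider a round with $\theta_t=\ip{\pi_t}{\ell_t}-1/T>0$. Then $\ell_t$ is not constant across actions, since $\ip{\pi^*}{\ell_t}\le0$. Let $X=\ip\pi{\ell_t}$, where $\pi$ is drawn from $\mu$ conditioned on $W_t$. The function $\omega(\pi)-\ip\pi{\ell_t}^2/2$ is convex, because $\sum_az_a^2/\pi_a\ge\|z\|_1^2\ge\ip z{\ell_t}^2$ for every $z$. By (i), the density of $X$ is $e^{-Ax^2/2}$ times a log-concave function. We have $\mu(W_{t+1})/\mu(W_t)=\Pr[X\le\E X-\theta_t]$, so (ii) and (iii) give
\[
\ln\frac{\mu(W_t)}{\mu(W_{t+1})}\ \ge\ \max\Big\{\frac25,\frac{A\theta_t^2}2\Big\}\ \ge\ \frac{\sqrt A\,\theta_t}{3}.
\]
The last step bounds the maximum from below by the geometric mean. By \eqref{eq:mass}, the positive $\theta_t$ sum to at most $3\sqrt A\ln(AT)$. The total loss is therefore at most $1+3\sqrt A\ln(AT)\le4\sqrt A\ln(AT)$. \qed

\end{document}
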